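\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,fullpage,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bb}{\mathbb}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\scp}[2]{\langle #1, #2 \rangle}
\newcommand{\Ks}{\overline{\cl K}_s}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Counting Proof of the Error Decay of Consistent Basis Pursuit\\
in Quantized Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistent Basis Pursuit (CoBP) estimates a compressible vector or matrix from
$M$ dithered, uniformly quantized random projections. Moshtaghpour, Jacques,
Cambareri, Degraux and De Vleeschouwer showed that its worst-case error is
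$O(M^{-1/4})$, plus a bias when the sensing matrix is not Gaussian. We give a
short proof of this theorem, including the bound on consistent vectors on which
it rests. The idea is to count the codewords that the signal set can produce.
Thanks to the dither, their mean number is a sum of volumes, which Urysohn's
inequality bounds by $\exp(O(M^{2/3}))$. The classical double sampling argument
turns this count into an error bound. No covering of the signal set, softened
quantizer or chaining is involved. The same proof removes the bias and gives
the rate $M^{-1/3}$, without logarithmic factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Compressed Sensing (CS), a structured signal is recovered from a number of
random linear measurements that reflects its complexity rather than its
length. In Quantized CS (QCS), each measurement is also rounded to a grid.
Many signals then produce the same codeword, and are called \emph{consistent}.
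The error of a decoder that returns one of them is at most the largest distance
between two consistent signals.

Moshtaghpour \emph{et al.}~\cite{cobp} analyzed such a decoder, the convex
program CoBP. Their main theorem \cite[Cor.~1 and~2]{cobp} bounds its error,
uniformly over a signal set of Gaussian mean width $w$, by a multiple of
$(w^2/M)^{1/4}$, with an extra term for non-Gaussian matrices. All the
difficulty lies in a bound on the distance between consistent vectors, which
they take from Jacques~\cite{jacques}. For closely related dithered quantizers,
later works removed the extra term and reached $M^{-1/3}$ up to
logarithms~\cite{DM,JMPS,CY}.

For general signal sets, these results descend from the method of Plan and
Vershynin~\cite{PV}. The set is replaced by a finite net, and, since the
quantizer is discontinuous, one must then control how many measurements cross a
threshold between a signal and its neighbor in the net.

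We show here that this approximation step can be dropped. The quantizer already
maps the signal set to a finite set, and a union bound can be taken over that
set directly, by the double sampling argument of Vapnik and
Chervonenkis~\cite{VC,HW,BEHW}. Their theory has been applied to 1-bit CS of
exactly sparse vectors, whose VC dimension is small~\cite{spencer,AV}. A set of
compressible signals, however, contains a ball of the ambient space, so that
a bound by the VC dimension sees none of its structure. Our observation is that
its \emph{mean} number of codewords is nevertheless small, and easy to bound
from $w$ alone.

Sec.~\ref{sec:model} sets the model and states the two textbook inequalities
that we use. Sec.~\ref{sec:prox} proves that consistent vectors are close, and
Sec.~\ref{sec:cobp} deduces the error bounds for CoBP. Sec.~\ref{sec:disc}
compares the argument with earlier ones.

\medskip
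\noindent\emph{Conventions:} We write $\bb B^k$ for the Euclidean unit ball of
$\bb R^k$, $\sigma$ for the uniform probability on its boundary $\bb S^{k-1}$,
$\vol_k$ for the Lebesgue measure and $\|\cdot\|_F$ for the Frobenius norm. If
$\cl T\subset\bb R^m$ and $I\subset[m]:=\{1,\dots,m\}$, then $\cl T_I$ is the
projection of $\cl T$ on the coordinates in $I$, with
$\vol_0(\cl T_\emptyset):=1$. Signal sets are nonempty, and $|\cl S|$ is the
cardinality of $\cl S$.

\section{Quantized Sensing of Low-Complexity Signals}
\label{sec:model}

\subsection{Signal Model}

The Gaussian mean width of a bounded set $\cl K\subset\bb R^N$ is
$$
w(\cl K):=\bb E\sup_{\bs x\in\cl K}|\scp{\bs g}{\bs x}|,
$$
with $\bs g$ standard Gaussian. It is unchanged by taking the closed convex
hull, and
\begin{equation}
\label{eq:radius}
\|\bs x\|_2=\sqrt{\pi/2}\;\bb E|\scp{\bs g}{\bs x}|\leq\sqrt{\pi/2}\;w(\cl K)
\quad\text{for all }\bs x\in\cl K.
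\end{equation}
As in~\cite{cobp}, the signals to be estimated lie in
$$
\Ks:=\{\bs u\in\bb R^N:\ \|\bs u\|_\sharp\leq s,\ \|\bs u\|_2\leq1\},
$$
for a norm $\|\cdot\|_\sharp$ and some $s>0$. The $\ell_1$-norm describes
compressible vectors, and the nuclear norm describes approximately low-rank
matrices.

\subsection{Sensing Model}

Fix $\delta>0$ and let $\cl Q(t):=\delta(\lfloor t/\delta\rfloor+\frac12)$ act
on each coordinate. A signal $\bs x$ is encoded as
\begin{equation}
\label{eq:model}
\bs A(\bs x):=\cl Q(\bs\Phi\bs x+\bs\xi).
\end{equation}
The dither $\bs\xi$ is uniform on $[-\delta/2,\delta/2]^M$ and independent of
$\bs\Phi\in\bb R^{M\times N}$. The entries of $\bs\Phi$ are independent copies
of a symmetric random variable $\varphi$ such that
\begin{equation}
\label{eq:subg}
\bb E\varphi^2=1,\qquad(\bb E|\varphi|^p)^{1/p}\leq\alpha\sqrt p
\quad\text{for all }p\geq1.
\end{equation}
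These are the hypotheses of~\cite{cobp}. A \emph{measurement} is a row of
$\bs\Phi$ together with its dither. We denote by $n_m(\cl K)$ the number
$|\bs A(\cl K)|$ of codewords when \eqref{eq:model} has $m$ measurements.

\subsection{Two Classical Inequalities}

Besides the second moment inequalities of Cantelli and Paley--Zygmund, we use
two results without proof. \emph{Urysohn's inequality}~\cite[Ch.~1]{pisier}
states that every compact convex $\cl T\subset\bb R^k$ satisfies
\begin{equation}
\label{eq:ury}
\vol_k(\cl T)\leq\vol_k(\bb B^k)
\Big(\int_{\bb S^{k-1}}\max_{\bs t\in\cl T}\scp{\bs u}{\bs t}\,
\mathrm d\sigma(\bs u)\Big)^k,
\end{equation}
and we recall that $\vol_k(\bb B^k)\leq(2\pi e/k)^{k/2}$. \emph{Gaussian
concentration}~\cite[Thm.~5.5]{BLM} states that, if $\bs g$ is a standard
Gaussian vector and $F$ is $L$-Lipschitz for the Euclidean norm, then
\begin{equation}
\label{eq:conc}
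\bb E\,e^{t(F(\bs g)-\bb EF(\bs g))}\leq e^{t^2L^2/2}
\quad\text{for all }t\in\bb R.
\end{equation}

\section{Proximity of Consistent Vectors by Counting}
\label{sec:prox}

Given an accuracy $\epsilon>0$, set
$$
\theta:=\frac{\epsilon}{\epsilon+\delta},\qquad\rho:=\frac{\theta}{64\alpha^4}.
$$

\begin{proposition}[Consistency width]
\label{prop:width}
There are $C,c>0$, depending only on $\alpha$, with the following property. If
$\cl K\subset\bb R^N$ is bounded and
\begin{equation}
\label{eq:M}
M\geq C\,\frac{w(\cl K)^2}{\delta^2\theta^3},
\end{equation}
then, with probability at least $1-2e^{-cM\theta}$, all $\bs x,\bs y\in\cl K$
satisfy
\begin{equation}
\label{eq:prox}
\bs A(\bs x)=\bs A(\bs y)\quad\Rightarrow\quad\|\bs x-\bs y\|_2\leq\epsilon.
\end{equation}
\end{proposition}

For $\epsilon<1$ we have $\theta\geq\epsilon/(1+\delta)$ and
$\theta^{-3}\leq(2+\delta)^4/\epsilon^4$. Hence Prop.~\ref{prop:width} contains
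the bound for general sets in \cite[Prop.~1]{cobp}, with its probability, and
without its requirement that $\bs x-\bs y$ be far from sparse. We first reduce
the proposition to a count of codewords, and then carry out the count.

\subsection{Reduction to a Count}

The next lemma is the double sampling argument of~\cite{VC}, in the one-sided
form of~\cite{HW,BEHW}.

\begin{lemma}
\label{lem:double}
If $\cl K$ is compact, the probability that \eqref{eq:prox} fails for some
$\bs x,\bs y\in\cl K$ is at most
$$
2\cdot2^{-M\rho/4}\;\bb E\,n_{2M}(\cl K).
$$
\end{lemma}

\begin{proof}
We may assume $M\rho\geq4$, since the bound exceeds $1$ otherwise.

Fix $\bs x,\bs y$ with $d:=\|\bs x-\bs y\|_2>\epsilon$, and let
$Z:=\scp{\bs\varphi}{\bs x-\bs y}$ for a row $\bs\varphi$ of $\bs\Phi$. Then
$\bb EZ^2=d^2$ and
$\bb EZ^4\leq\max(3,\bb E\varphi^4)\,d^4\leq16\alpha^4d^4$, by \eqref{eq:subg}
with $p=2,4$. The Paley--Zygmund inequality gives
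$\bb P(|Z|\geq d/2)\geq1/(32\alpha^4)$. Given $\bs\varphi$, the dither puts a
threshold between the two projections with probability $\min(1,|Z|/\delta)$.
As $\min(1,\epsilon/(2\delta))\geq\theta/2$, each measurement distinguishes
$\bs x$ from $\bs y$ with probability at least $\rho$.

Let $\cl E$ be the event that \eqref{eq:prox} fails, and let $\bs A'$ be an
independent copy of $\bs A$. Let $\cl E'$ be the event that, for some
$\bs x,\bs y\in\cl K$, $\bs A(\bs x)=\bs A(\bs y)$ while $\bs A'(\bs x)$ and
$\bs A'(\bs y)$ differ in at least $M\rho/2$ positions.\footnote{Both events
are projections of countable unions of compact sets, hence measurable.} Given
$\bs A$ in $\cl E$, pick a pair violating \eqref{eq:prox}. The number of
positions where $\bs A'$ distinguishes this pair is binomial with mean
$\mu\geq M\rho\geq4$. By Cantelli's inequality, it is below $\mu/2$ with
probability at most $4/(4+\mu)\leq1/2$. Therefore
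$\bb P(\cl E)\leq2\,\bb P(\cl E')$.

Now, independently for each $i\in[M]$, exchange the $i$-th measurements of
$\bs A$ and $\bs A'$ with probability $1/2$. This preserves their joint law.
Condition on the $2M$ measurements before the exchanges; they produce
$n=n_{2M}(\cl K)$ codewords of length $2M$. For $\cl E'$ to hold after the
exchanges, two of these codewords must differ in at least $M\rho/2$ positions,
all of which end up in $\bs A'$. For two given codewords, this is impossible if
they differ at both $i$-th measurements for some $i$, and otherwise it
prescribes at least $M\rho/2$ of the coin tosses. The conditional probability
of $\cl E'$ is thus at most
$$
\min(1,\,n^2\,2^{-M\rho/2})\leq n\,2^{-M\rho/4}.
$$
Taking expectations ends the proof.
\end{proof}

\subsection{Mean Number of Codewords}

Averaging over the dither expresses the count in terms of volumes.

\begin{lemma}
\label{lem:count}
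If $\cl T\subset\bb R^m$ is compact and convex, and $\bs\xi$ is uniform on
$[-\delta/2,\delta/2]^m$, then
$$
\bb E\,|\cl Q(\cl T+\bs\xi)|=\sum_{I\subset[m]}\delta^{-|I|}\vol_{|I|}(\cl T_I).
$$
\end{lemma}

\begin{proof}
By scaling, take $\delta=1$. For $\bs z\in\bb Z^m$, the cell $\bs z+[0,1)^m$
meets $\cl T+\bs\xi$ exactly when $\bs z-\bs\xi\in\cl T-[0,1)^m$. The vectors
$\bs z-\bs\xi$ are uniform on unit cubes that tile $\bb R^m$, so the
probabilities of these events add up to $\vol_m(\cl T+[-1,0]^m)$.

The cube $[-1,0]^m$ is the sum of $m$ unit segments. Adding the $i$-th segment
to a compact convex set $\cl S$ lengthens by $1$ each of its nonempty sections
parallel to the $i$-th axis. It therefore increases the volume by
$\vol_{m-1}(\cl S_{[m]\setminus\{i\}})$. Since projections commute with sums of
sets, removing the $m$ segments one at a time gives the formula.
\end{proof}

It remains to average these volumes over the sensing matrix.

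\begin{lemma}
\label{lem:vol}
Let $\cl K\subset\bb R^N$ be compact and convex, let $k\geq1$, and let
$\bs\Phi_k\in\bb R^{k\times N}$ have independent entries distributed as
$\varphi$. Then, with $\beta:=64\alpha$,
$$
\bb E\vol_k(\bs\Phi_k\cl K)\leq\big(\beta\,w(\cl K)/\sqrt k\,\big)^k.
$$
\end{lemma}

\begin{proof}
Assume $w:=w(\cl K)>0$, as otherwise $\cl K=\{\bs0\}$. On $\bb R^{k\times N}$,
define the seminorm
$$
F(\bs B):=\int_{\bb S^{k-1}}\max_{\bs x\in\cl K}|\scp{\bs B^T\bs u}{\bs x}|\,
\mathrm d\sigma(\bs u).
$$
By \eqref{eq:ury}, $\vol_k(\bs B\cl K)\leq(2\pi e/k)^{k/2}F(\bs B)^k$.

\emph{Gaussian entries.} If $\bs G$ is a standard Gaussian matrix, each
$\bs G^T\bs u$ is a standard Gaussian vector, so $\bb EF(\bs G)=w$. By
\eqref{eq:radius} and
$\int\|\bs B^T\bs u\|_2^2\,\mathrm d\sigma=\|\bs B\|_F^2/k$, the seminorm $F$
is Lipschitz with constant $w\sqrt{\pi/(2k)}$. Using $a\leq e^{a-1}$ and then
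\eqref{eq:conc},
$$
\bb E\,F(\bs G)^k\leq w^k\,\bb E\,e^{k(F(\bs G)/w-1)}\leq(e^{\pi/4}w)^k.
$$

\emph{General entries.} We use a standard comparison (cf.~\cite[Ch.~4]{LT}).
Let $g\sim\cl N(0,1)$ and $t\geq0$. Markov's inequality and \eqref{eq:subg}
with $p=(1+t)^2$ give
$$
\bb P\big(|\varphi|>e\alpha(1+t)\big)\leq e^{-(1+t)^2}
\leq\sqrt{2/\pi}\;e^{-(1+t)^2/2}\leq\bb P(|g|>t).
$$
So $|\varphi|$ is stochastically dominated by $e\alpha(1+|g|)$, which is at
most $\frac72\alpha(\bb E|g|+|g|)$. If $f\geq0$ is convex on $\bb R$, its even
part $\bar f$ is convex and nondecreasing on $[0,\infty)$. Symmetry and
Jensen's inequality then yield
$$
\bb Ef(\varphi)=\bb E\bar f(|\varphi|)
\leq\bb E\bar f\Big(7\alpha\,\frac{\bb E|g|+|g|}{2}\Big)
\leq\bb E\bar f(7\alpha|g|)=\bb Ef(7\alpha g).
$$
Applying this to the convex function $F^k$, one entry at a time, we get
$\bb EF(\bs\Phi_k)^k\leq(7\alpha)^k\,\bb EF(\bs G)^k$. The lemma follows since
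$7e^{\pi/4}\sqrt{2\pi e}<64$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:width}]
Replace $\cl K$ by its closed convex hull and write $w=w(\cl K)$. Apply
Lemma~\ref{lem:count} to $\cl T=\bs\Phi\cl K$, where $\bs\Phi$ has $m$ rows.
Each $\cl T_I$ is the image of $\cl K$ under $|I|$ of these rows, so
Lemma~\ref{lem:vol} gives
\begin{equation}
\label{eq:sum}
\bb E\,n_m(\cl K)\leq1+\sum_{k=1}^m\binom mk
\Big(\frac{\beta w}{\delta\sqrt k}\Big)^k.
\end{equation}
Put $a:=(\beta mw/\delta)^{2/3}$. Since $\binom mk\leq m^k/k!$ and
$k^k\geq k!$,
\begin{equation}
\label{eq:entropy}
\bb E\,n_m(\cl K)\leq\sum_{k\geq0}\Big(\frac{a^k}{k!}\Big)^{3/2}
\leq\Big(\sum_{k\geq0}\frac{a^k}{k!}\Big)^{3/2}
=\exp\Big(\frac32\Big(\frac{\beta mw}{\delta}\Big)^{2/3}\Big).
\end{equation}
For $m=2M$, this is at most $e^{M\rho/12}$ as soon as
$M\geq18^3(2\beta w)^2/(\delta^2\rho^3)$, a condition of the form \eqref{eq:M}.
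As $2^{-1/4}\leq e^{-1/6}$, Lemma~\ref{lem:double} bounds the probability of
failure by $2e^{-M\rho/12}$.
\end{proof}

\paragraph{Exactly Sparse Signals:}
A second clause of \cite[Prop.~1]{cobp} concerns the set $\cl K$ of vectors of
$\bb B^N$ that are $K$-sparse in an orthonormal basis. It plays no role in the
bounds for CoBP, but it follows from the same count. This set is a union of
$\binom NK\leq(eN/K)^K$ balls of dimension $K$ and width at most $\sqrt K$. For
each ball, the volumes of order $k>K$ vanish, so the sum in \eqref{eq:sum} can
be stopped at $K$. With $m=2M$ and $b:=2\beta M/(\delta K)$, its $k$-th term is
at most $(K/k)^{k/2}\,b^kK^k/k!\leq e^{K}(1+b)^KK^k/k!$. Hence
$$
\log\bb E\,n_{2M}(\cl K)\leq K\log\Big(\frac{e^3N}{K}(1+b)\Big)
\leq\frac{M\rho}{24}
+K\log\Big(\frac{e^3N}{K}\Big(1+\frac{48\beta}{\rho\delta}\Big)\Big),
$$
where we used $1+uv\leq e^u(1+v)$ with $u=M\rho/(24K)$. By
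Lemma~\ref{lem:double}, the conclusion of Prop.~\ref{prop:width} holds once
$M\geq C'\theta^{-1}K\log\big(\frac{eN}{K}(1+\frac1{\theta\delta})\big)$, with
$C'$ depending only on $\alpha$. For $\epsilon<1$, the number
$\Lambda:=\frac{N}{K\delta}(\frac{2+\delta}{\epsilon})^{3/2}$ exceeds both $2$
and $\frac NK(1+\frac1{\theta\delta})$. It thus suffices that
$M\geq3C'\,\frac{2+\delta}{\epsilon}K\log\Lambda$, which is the condition
in~\cite{cobp}.

\section{Error of Consistent Basis Pursuit}
\label{sec:cobp}

Let $\lambda\in(0,\infty]$, and let $\bs x_0\in\Ks$ satisfy
$\|\bs x_0\|_\infty\leq\lambda$. The estimator of~\cite{cobp} is
$$
\bs x^*\in\argmin_{\bs u\in\bb R^N}\|\bs u\|_\sharp\quad\text{s.t.}\quad
\bs A(\bs u)=\bs A(\bs x_0),\quad\|\bs u\|_2\leq1,\quad
\|\bs u\|_\infty\leq\lambda.
\eqno{({\rm CoBP}_\lambda)}
$$
Plain CoBP is the case $\lambda=\infty$. Quantization cells being half-open,
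the first constraint is also used in its closed form
$\|\bs\Phi\bs u+\bs\xi-\bs A(\bs x_0)\|_\infty\leq\delta/2$, for which a
minimizer always exists. The statements below cover both forms, and hold
simultaneously for all $\lambda$, all such $\bs x_0$ and all minimizers
$\bs x^*$. The first is the reduction of \cite[Prop.~2]{cobp}.

\begin{proposition}
\label{prop:cobp}
If \eqref{eq:prox} holds on $\Ks$, then $\|\bs x_0-\bs x^*\|_2\leq\epsilon$.
\end{proposition}

\begin{proof}
Comparison with the feasible point $\bs x_0$ shows $\|\bs x^*\|_\sharp\leq s$,
whence $\bs x^*\in\Ks$. For $0\leq t<1$, the point $(1-t)\bs x_0+t\bs x^*$ lies
in $\Ks$ and has the same codeword as $\bs x_0$, under either form of the
constraint. So $t\|\bs x_0-\bs x^*\|_2\leq\epsilon$, and we let $t\to1$.
\end{proof}

In the rest of this section, $w:=w(\Ks)$ and $C,c$ are the constants of
Prop.~\ref{prop:width}.

\subsection{Gaussian and Non-Gaussian Sensing Matrices}

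\begin{corollary}[Main theorem of~\cite{cobp}]
\label{cor:main}
There is $C_1>0$, depending only on $\alpha$, such that for all $M\geq1$ and
$\delta>0$, with probability at least
$1-2\exp(-\sqrt w\,M^{3/4}/\sqrt\delta)$,
$$
\|\bs x_0-\bs x^*\|_2\leq C_1\,\frac{2+\delta}{\sqrt\delta}
\Big(\frac{w^2}{M}\Big)^{1/4}.
$$
\end{corollary}

\begin{proof}
Take $C_1:=\max(C^{1/4},1/c)$ and let $\epsilon$ be the right-hand side. If
$\epsilon\geq2$, the bound holds because $\bs x_0,\bs x^*\in\bb B^N$. Otherwise
$$
1>\theta\geq\frac{\epsilon}{2+\delta}=C_1\Big(\frac{w^2}{\delta^2M}\Big)^{1/4}.
$$
Then $M\theta^3\geq M\theta^4\geq Cw^2/\delta^2$, which is \eqref{eq:M}, and
$cM\theta\geq\sqrt w\,M^{3/4}/\sqrt\delta$. Apply Props.~\ref{prop:width}
and~\ref{prop:cobp}.
\end{proof}

For Gaussian $\bs\Phi$ and $\lambda=\infty$, this is \cite[Cor.~1]{cobp}. For
general $\bs\Phi$, it is \cite[Cor.~2]{cobp} without the additive bias
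$\kappa_{\rm sg}\lambda$, where $\kappa_{\rm sg}$ measures the non-Gaussianity
of the rows. The probability is written there with a universal constant in
place of $\sqrt w$. For the sparse and low-rank models of~\cite{cobp}, and
whenever $\Ks$ contains a unit vector, \eqref{eq:radius} indeed gives
$\sqrt w\geq(2/\pi)^{1/4}$.\footnote{Some such normalization is implicit
in~\cite{cobp}, and is necessary. Take $N=\delta=1$, $\Ks=[-r,r]$ and
$M=\lceil D/r^2\rceil$, with $D$ a large constant and $r\to0$. The signal
$x_0=r$ is consistent with $0$ with probability at least
$(1-r)^M=e^{-O(\sqrt M)}$, and the error is then
$r\geq D^{1/4}(w^2/M)^{1/4}$.}

\subsection{A Faster Decay}

The last proof gave away a factor $\theta$. Keeping it improves the exponent.

\begin{corollary}
\label{cor:third}
There is $C_2>0$, depending only on $\alpha$, such that if
$M\geq8C_2^3w^2/\delta^2$, then, with probability at least
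$1-2\exp(-(Mw/\delta)^{2/3})$,
$$
\|\bs x_0-\bs x^*\|_2\leq2C_2\Big(\frac{\delta w^2}{M}\Big)^{1/3}.
$$
\end{corollary}

\begin{proof}
Take $C_2:=\max(C^{1/3},1/c)$ and choose $\epsilon$ so that
$\theta=C_2(w^2/(\delta^2M))^{1/3}\leq1/2$. Then \eqref{eq:M} holds,
$cM\theta\geq(Mw/\delta)^{2/3}$ and
$\epsilon=\delta\theta/(1-\theta)\leq2\delta\theta$. Apply
Props.~\ref{prop:width} and~\ref{prop:cobp}.
\end{proof}

\section{Comparison with Earlier Proofs}
\label{sec:disc}

The proof in~\cite{jacques} needs a softened quantizer, a net sized by
Sudakov's inequality, a uniform bound on the projections of the residuals, a
continuity lemma to leave the net, and a Berry--Esseen estimate. The sharper
analyses~\cite{DM,JMPS,CY} avoid the last of these. They still need a net and
its entropy, a margin around the thresholds, and a uniform bound on the largest
coordinates of the projected residuals. For sub-Gaussian rows, that bound rests
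on chaining and the majorizing measure theorem. In Sec.~\ref{sec:prox}, no
signal is ever approximated by another, so there is no residual, margin or
auxiliary scale. In return, those later works allow sub-Gaussian rows with
dependent entries and treat corrupted measurements, which we do not.

The separate ingredients of our proof are classical. Lemma~\ref{lem:double}
comes from learning theory. Lemma~\ref{lem:count} is the Steiner formula for a
cube; related mean value formulas, in terms of intrinsic volumes, are known for
random tessellations in stochastic geometry~\cite{ST,OT}. For Gaussian
matrices, Lemma~\ref{lem:vol} also follows from Tsirelson's representation of
intrinsic volumes~\cite{tsirelson} and the Chevet--McMullen
inequality~\cite{mcmullen}. Coordinate projections of $\bs\Phi\cl K$ on about
$M^{2/3}$ coordinates appear in~\cite{DMS}, where they serve to prove lower
bounds. Our contribution is the count \eqref{eq:entropy} and its use in place
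of the covering argument.

The exponent $1/3$ is not new either, although the bounds of~\cite{DM,JMPS,CY}
carry a logarithmic factor when expressed through $w$ alone. For compressible
vectors in the dithered 1-bit model, this exponent is optimal~\cite{CMY}.

\section{Conclusion}

A set of Gaussian mean width $w$ produces on average at most
$\exp(O((Mw/\delta)^{2/3}))$ codewords, while one measurement distinguishes two
signals at distance $\epsilon\leq\delta$ with probability of order
$\epsilon/\delta$. Double sampling shows that consistent signals are
$\epsilon$-close once $M\epsilon/\delta$ dominates the logarithm of this count.
This proves the error bound of~\cite{cobp} for vectors and matrices, and for
Gaussian and non-Gaussian sensing, by a single argument.

\end{document}
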